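\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\textsc{on}}
\newcommand{\OFF}{\textsc{off}}

\begin{document}
\title{Congestion Games with Homogeneous Aggregation:\\ Approximate Equilibria and the Nearest CES Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unweighted congestion games with arbitrary non-negative, non-decreasing resource costs. Each player uses at most $d\geq 2$ resources and aggregates their costs by a monotone, homogeneous function that vanishes only at the origin. For every set of such functions, we determine the smallest factor for which approximate pure Nash equilibria are guaranteed, whatever the number of players. It is the multiplicative distance of the set to a single function with constant elasticity of substitution (CES). For every smaller factor, deciding existence is NP-hard. If all players use the same symmetric norm, we show that a $d^{1/4}$-approximate equilibrium exists. For square $d$, this is tight when the players pay for their $\sqrt d$ most expensive resources.
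\end{abstract}

\section{Introduction}

A service that runs on shared infrastructure depends on several resources, and their delays can combine in many ways. They add up along a route, while only the largest one matters for a batch of parallel tasks. A workflow of several batches is delayed by a sum of maxima. A cautious user may judge a route by its few worst links. We are interested in how stable an allocation can be when users with such objectives choose their resources selfishly.

Congestion games~\cite{RO73} describe the additive case. Feldotto, Leder and Skopalik~\cite{FLS17} model complementarities by replacing the sum with a player-specific $L_p$ norm, the cost analogue of a CES function~\cite{ACMS61}. For exponents in $[p,q]$ and strategies of size at most $d$, they obtain approximate pure Nash equilibria with factor $d^{\frac12(\frac1p-\frac1q)}$. Their proof pretends that everybody uses one intermediate $L_z$ norm and then pays for the error. This looks wasteful, yet a game with two players shows that nothing is lost.

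We ask whether this is a coincidence. Suppose the players' objectives are not $L_p$ norms at all. Is it still optimal to pretend that everybody uses one CES function? There are two reasons for doubt. Any transformation of the resource costs yields a potential function, not only a power. Moreover, equilibria may exist even when improvement steps cycle. We show that the answer is nevertheless yes for all monotone, homogeneous objectives that vanish only at the origin.

\subsection{Related Work}

Rosenthal~\cite{RO73} proves the existence of pure Nash equilibria for additive costs by a potential function. Harks et al.~\cite{HA09} treat bottleneck costs by a lexicographic argument. Kukushkin~\cite{KU07} shows that, under regularity assumptions, exact equilibria are guaranteed only if aggregation is additive up to monotone transformations. In~\cite{KU15} he gives sufficient conditions in terms of separable orderings. For matroid strategy spaces, monotone aggregation suffices~\cite{FLS17}, and Takazawa~\cite{TA24} extends this to weighted players. These results concern exact equilibria.

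The closest result to ours is the tight bound for $L_p$ norms in~\cite{FLS17}, which comes with NP-hardness for smaller factors. The same authors~\cite{FLS16} consider the objective $\alpha\cdot\mathrm{sum}+(1-\alpha)\cdot\max$. If both terms refer to the same resource costs and all players have the same $\alpha$, they obtain the factors $\sqrt d$ and $d/(\alpha(d-1)+1)$.

Our proofs use several known ideas. Skopalik and V\"ocking~\cite{SK08} simulate circuits by players with large incentives. Christodoulou et al.~\cite{CG23} use circuits to turn non-existence into NP-hardness in weighted games. Our network construction adapts the grid embedding of Ackermann et al.~\cite{AC08}. We pass from pointwise positivity of polynomials to non-negative coefficients by P\'olya's theorem~\cite{HLP52}, in the manner of the local-global principle of Einsiedler et al.~\cite{EMT03}; see also Dong~\cite{DO23}. That $L_p$ norms govern conversions which use a catalyst is familiar from majorization~\cite{AN08}.

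Finally, the distance of a symmetric norm to a prescribed $L_p$ norm is a classical topic~\cite{JO48,DE77}. Here the exponent may be chosen to suit the norm. We are not aware of an earlier proof of the resulting bound $d^{1/4}$.

\subsection{Our Contribution}

Let $\F$ be a set of objectives of the above kind, for strategies of at most $d\geq2$ resources. Let $\delta(\F)$ be the smallest multiplicative distortion with which one CES function approximates all members of $\F$. We allow any number of unweighted players and all non-negative, non-decreasing resource costs.

We show that $\beta$-approximate pure Nash equilibria are guaranteed if and only if $\beta\geq\delta(\F)$. Sufficiency is the argument of~\cite{FLS17}. Our main result is necessity, which holds for every $d\geq 2$ and without any loss in the factor. It requires neither convexity nor symmetry of the objectives. For $\beta<\delta(\F)$, it is also NP-hard to distinguish games with an exact equilibrium from games without a $\beta$-approximate one.

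We then evaluate $\delta$ for monotone norms. Our second main result is that every symmetric norm on $\mathbb R^d$ is within distortion $d^{1/4}$ of some $L_p$ norm. Hence players who share a symmetric norm have a $d^{1/4}$-approximate equilibrium. This improves the worst-case factor $\sqrt d$ in the setting of~\cite{FLS16} described above. If the symmetric norms are player-specific, or if the common norm need not be symmetric, the factor is $\sqrt d$. All three bounds are attained when $d$ is a square.

\subsection{Model/Preliminaries}

To cover objectives that are not symmetric, we let resources have types, such as links and servers. We fix $d\geq2$ \emph{slots} and a surjection $\tau:\{1,\dots,d\}\to T$ onto a set of \emph{types}. An \emph{aggregation function} is a function $f:\mathbb R^d_{\geq0}\to\mathbb R_{\geq0}$ such that
\begin{itemize}
\item $f$ is non-decreasing in every coordinate, and $f(x)>0$ for $x\neq0$,
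\item $f(\lambda x)=\lambda f(x)$ for all $\lambda\geq0$, and
\item $f$ is invariant under permutations of slots of the same type.
\end{itemize}
If $|T|=1$, we call $f$ \emph{symmetric}; this is the setting of~\cite{FLS17}. If $|T|=d$, the last condition is void. We write $e_k$ for the unit vectors and $\one$ for the all-ones vector. Scaling $f$ does not affect equilibria, so we assume $\min_kf(e_k)=1$. Then
\begin{equation}\label{sandwich}
\|x\|_\infty\leq f(x)\leq f(\one)\,\|x\|_\infty .
\end{equation}

Let $\F$ be a non-empty set of aggregation functions. An \emph{$\F$-game} is a tuple $\Gamma=(N,R,(\Sigma_i)_{i\in N},(c_r)_{r\in R},(f_i)_{i\in N})$ with finite sets $N$ of players and $R$ of resources, where $f_i\in\F$. Each resource $r$ has a type $\tau(r)$ and a non-decreasing cost function $c_r:\mathbb N\to\mathbb R_{\geq0}$. A strategy in $\Sigma_i\subseteq2^R$ contains at most as many resources of each type as there are slots of that type.

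In a state $S=(S_i)_{i\in N}$, let $n_r(S)$ be the number of users of $r$. The \emph{cost vector} $x$ of player $i$ lists the values $c_r(n_r(S))$ for $r\in S_i$ in slots of the matching types, and is zero elsewhere. Her cost is $c_i(S)=f_i(x)$. For $\beta\geq1$, a \emph{$\beta$-improvement step} is a deviation with $c_i(S)>\beta\cdot c_i(S_i',S_{-i})$. A state without such a step is a \emph{$\beta$-approximate pure Nash equilibrium} ($\beta$-PNE). For $\beta=1$ we write PNE.

For $p\in(0,\infty]$ and $w\in\mathbb R^T_{>0}$, the \emph{CES function} $\|\cdot\|_{p,w}$ is given by
\[
\|x\|_{p,w}=\Big(\sum_{k=1}^d(w_{\tau(k)}x_k)^p\Big)^{1/p},\qquad
\|x\|_{\infty,w}=\max_k w_{\tau(k)}x_k .
\]
We define
\[
\delta_{p,w}(\F)=\sup\Big\{\frac{f(x)}{f(y)}\;\Big|\;f\in\F,\ \|x\|_{p,w}=\|y\|_{p,w}=1\Big\},
\qquad\delta(\F)=\inf_{p,w}\delta_{p,w}(\F).
\]
We write $\delta(f)$ for $\delta(\{f\})$. In the symmetric case we take $w=1$ and omit it. A routine argument, given in the appendix, shows the following.

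\begin{proposition}\label{attained}
If $\delta(\F)$ is finite, then the infimum in its definition is attained.
\end{proposition}

\section{Existence of Approximate Pure Nash Equilibria}

We first record the guarantee that the method of~\cite{FLS17} gives in this generality.

\begin{proposition}\label{upper}
Let $\beta\geq\delta(\F)$. In every $\F$-game, every sequence of $\beta$-improvement steps is finite. In particular, a $\beta$-PNE exists.
\end{proposition}

\begin{proof}
Choose $p,w$ with $\delta_{p,w}(\F)\leq\beta$. If a $\beta$-improvement step changes the deviating player's cost vector from $x$ to $y$, then $\|y\|_{p,w}<\|x\|_{p,w}$. The game has finitely many such steps, so if $p=\infty$, these inequalities also hold for some large finite $p$. For finite $p$, the step changes
\[
\Phi(S)=\sum_{r\in R}\sum_{j=1}^{n_r(S)}\big(w_{\tau(r)}c_r(j)\big)^p
\]
by $\|y\|_{p,w}^p-\|x\|_{p,w}^p<0$.
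\end{proof}

Our main theorem says that this guarantee cannot be improved for any $\F$.

\begin{theorem}\label{lower}
Let $1\leq\beta<\delta(\F)$. Then there is an $\F$-game without a $\beta$-PNE. In this game every player has two strategies, and every resource is available to at most two players.
\end{theorem}

As soon as existence can fail, it is also hard to decide.

\begin{theorem}\label{hard}
Fix $\F$ and $1\leq\beta<\delta(\F)$. It is NP-hard to distinguish $\F$-games with a PNE from $\F$-games without a $\beta$-PNE. This holds under the restrictions of Theorem~\ref{lower}, with all resource costs taken from a fixed finite set of rationals.
\end{theorem}

Both theorems are proved in Section~\ref{construction}. We obtain the following characterization.

\begin{corollary}\label{equiv}
For every $\F$ and every $\beta\geq1$, the following are equivalent.
\begin{enumerate}
\item Every $\F$-game possesses a $\beta$-PNE.
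\item In every $\F$-game, every sequence of $\beta$-improvement steps is finite.
\item There are $p\in(0,\infty]$, $w\in\mathbb R_{>0}^T$ and constants $a_f>0$ such that $\|x\|_{p,w}\leq a_ff(x)\leq\beta\|x\|_{p,w}$ for all $f\in\F$ and all $x$.
\end{enumerate}
\end{corollary}

Since $\delta_z(L_r)=d^{|1/z-1/r|}$, the set $\{L_r\mid p\leq r\leq q\}$ has $\delta=d^{\frac12(\frac1p-\frac1q)}$, which is the factor of~\cite{FLS17}.

The threshold is the same for network games. There the resources are the edges of a directed graph, and a player may use any path from her source to her sink. We let edges whose cost is identically zero occupy no slot. The proof is in the appendix.

\begin{proposition}\label{network}
With this convention, for every $1\leq\beta<\delta(\F)$ there is an $\F$-game on a directed acyclic network that has no $\beta$-PNE.
\end{proposition}

\section{Construction of Games without Approximate Equilibria}\label{construction}

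The plan is to build an amplifier: a group of players who, by $\beta$-improvement steps alone, turn a small cost increase on one resource into a large increase on another. Feeding the output back through a negation then destroys all approximate equilibria. We first describe the amplifier without reference to a game.

\subsection{Trading Costs}

A \emph{token} is a pair $(\sigma,v)$ of a type and a positive rational \emph{value}. A \emph{bundle} is a non-empty multiset of tokens that fits into the slots, and we identify it with its vector of values. A \emph{trade} $x\to y$ is a pair of bundles with $f(x)>\beta f(y)$ for some $f\in\F$.

For finite multisets $A,B$ of tokens, we write $A\leadsto B$ if $A$ can be turned into $B$ by finitely many operations of three kinds: replacing $x$ by $y$ for a trade $x\to y$, deleting a token, and lowering the value of a token. We write $A+B$ for the multiset union, $A^{[k]}$ for $k$ copies of $A$, and $\lambda A$ for the result of multiplying all values by a rational $\lambda>0$. The relation $\leadsto$ is transitive and compatible with unions. By homogeneity, $A\leadsto B$ implies $\lambda A\leadsto\lambda B$.

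For example, let $d=4$, let $f$ be the sum of the two largest entries, and let $b>\beta$ be rational. Two trades turn the values $1,1,1,1$ into $\frac2b,\frac2b$. A third trade turns these into four tokens of value $2/b^2$. So values can grow if $\beta<\sqrt2$. The next lemma shows that growth is always possible below $\delta(\F)$.

\begin{lemma}\label{amplify}
Let $1\leq\beta<\delta(\F)$. Then $A\leadsto B$ for every non-empty $A$ and every $B$.
\end{lemma}

We use P\'olya's theorem~\cite[Theorem~56]{HLP52} in its one-variable form: if a real Laurent polynomial $P(t)$ is positive on $(0,\infty)$, then $(1+t)^LP(t)$ has non-negative coefficients for all large integers $L$.

\begin{proof}
We begin with two facts.
\begin{enumerate}
\item[(i)] For every non-empty $A$ and every $B$, we have $A\leadsto\epsilon B$ for all small rational $\epsilon>0$.
\item[(ii)] For all $p$ and $w$, there is a trade $x\to y$ with $\|x\|_{p,w}<1<\|y\|_{p,w}$.
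\end{enumerate}
By~\eqref{sandwich}, a single token can be traded for a small multiple of any bundle. As $d\geq2$, we can therefore produce arbitrarily many tokens and then give them any types. This proves (i). For (ii), choose $f,x,y$ with $\|x\|_{p,w}=\|y\|_{p,w}=1$ and $f(x)>\beta f(y)$. Slightly decrease the positive entries of $x$ and increase those of $y$ to rational values. By monotonicity and homogeneity, the strict inequality persists.

Let $E$ consist of one token of value $1$ of each type.

\medskip\noindent\emph{Step 1: There is an $\ell\geq1$ with $E^{[\ell]}\leadsto4E$.}
Let $u_\sigma\geq1$ be the supremum of all $v$ such that $E^{[k]}\leadsto\{(\sigma,v)\}$ for some $k$. Suppose that all $u_\sigma$ are finite, and apply (ii) with $p=\infty$ and $w_\sigma=1/u_\sigma$. Every token $(\sigma,v)$ of $x$ has $v<u_\sigma$, so $E^{[k]}\leadsto x\leadsto y$ for some $k$. But $y$ contains a token $(\sigma,v)$ with $v>u_\sigma$, a contradiction. Hence some $u_\sigma$ is infinite. By (i), a token of type $\sigma$ and large enough value can be turned into $4E$.

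\medskip\noindent\emph{Step 2: Finitely many rules cover all exponents.}
A \emph{rule} is a pair $(X,Y)$ of multisets with $X\leadsto\gamma Y$ for some rational $\gamma>1$. For $p\in(0,\infty)$, define $\pi_p(A)\in\mathbb R^T$ by $\pi_p(A)_\sigma=\sum_{(\sigma,v)\in A}v^p$. We call a vector positive if all its coordinates are. A rule \emph{gains at $p$} if $\pi_p(Y)-\pi_p(X)$ is positive.

We claim that at every $p\in(0,\infty)$ some rule gains. Consider the convex cone generated by the vectors $\pi_p(y)-\pi_p(x)$ of all trades. If it contains no positive vector, then separating it from the open positive orthant gives a non-zero $\lambda\in\mathbb R^T_{\geq0}$ with
\[
\langle\lambda,\pi_p(y)\rangle\leq\langle\lambda,\pi_p(x)\rangle\quad\text{for all trades }x\to y .
\]
A token of any type can be traded for a token of any other type, so $\lambda$ is positive. This contradicts (ii) for $w_\sigma=\lambda_\sigma^{1/p}$. Hence some finite non-negative combination of the generators is positive. We may take its coefficients to be rational, and then integral. Let $X$ and $Y$ be the unions of the left and right sides of these trades, with these multiplicities. Trades are defined by strict inequalities, so $X\leadsto\gamma Y$ for some $\gamma>1$. This proves the claim.

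By (i), $(X_1,Y_1)=(E,\theta E^{[2]})$ is a rule for some $\theta<1$. It gains at all small $p$. By Step~1, $(X_2,Y_2)=(E^{[\ell]},2E)$ is a rule. It gains at all large $p$. Every rule gains on an open set of exponents. By compactness, we can extend these two rules to a finite list $(X_j,Y_j)_{j=1}^J$ such that at every $p\in(0,\infty)$ one of them gains.

Choose a rational $\rho>1$ with $X_j\leadsto\rho^2Y_j$ for all $j$. Round the values in $X_j$ down and those in $Y_j$ up to integer powers of $\rho$, and call the results $X_j'$ and $Y_j'$. Then
\[
X_j'\leadsto\rho^{-1}X_j\leadsto\rho Y_j\leadsto Y_j'.
\]
No coordinate of $\pi_p(Y_j)-\pi_p(X_j)$ decreases under this rounding.

\medskip\noindent\emph{Step 3: There are $C$ and a non-empty $W$ with $C\leadsto C+W$.}
We identify a multiset whose values are powers of $\rho$ with a vector of Laurent polynomials, where a token $(\sigma,\rho^k)$ contributes $t^k$ to coordinate $\sigma$. Addition is then union, and multiplication by $t$ is scaling by $\rho$. Evaluation at $t=\rho^p$ gives $\pi_p$.

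Let $P_j=Y_j'-X_j'$. All coordinates of $P_1$ equal $2t^{-a}-1$ for some $a\geq0$, so they are at least $1$ on $(0,1]$. All coordinates of $P_2$ equal $t^b-\ell$ for some $b\geq1$, so they are at least $1$ on $[2\ell,\infty)$. For every $t>0$, some $P_j(t)$ is positive: take $j=1$ if $t\leq1$, and use Step~2 otherwise.

Let $I=[\frac14,4\ell]$ and $\phi_j(t)=\max\{0,\min_\sigma P_j(t)_\sigma\}$. Then $\sum_j\phi_jP_j$ is positive on $I$. Approximate each $\sqrt{\phi_j}$ uniformly on $I$ by a polynomial $q_j$ with rational coefficients. For close enough approximations and a small rational $\eta>0$, the vector $W_0=\sum_j(q_j^2+\eta)P_j$ is positive on $I$. We claim that
\[
W_0+(2t)^{-M}P_1+\Big(\frac t{3\ell}\Big)^MP_2
\]
is positive on all of $(0,\infty)$ for large integers $M$. There are three ranges.
\begin{itemize}
\item Let $t\in I$. The second summand is positive on $[\frac14,1]$ and tends to zero uniformly on $[1,4\ell]$. The third is positive on $[2\ell,4\ell]$ and tends to zero uniformly on $[\frac14,2\ell]$.
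\item Let $t\leq\frac14$ and $u=1/(2t)\geq2$. Every coordinate of the second summand is at least $u^M$. The other two together are bounded in absolute value by $Ku^K$, with $K$ independent of $t$ and $M$.
\item Let $t\geq4\ell$ and $u=t/(3\ell)\geq\frac43$. The same estimates hold with the second and third summands exchanged.
\end{itemize}
This proves the claim. Thus there are Laurent polynomials $Q_j$ with rational coefficients such that all $Q_j$ and $W=\sum_jQ_jP_j$ are positive on $(0,\infty)$. Multiply them by a high power of $1+t$ and by a common denominator. By P\'olya's theorem, the $Q_j$ and $W$ then have non-negative integer coefficients. So $W$ is a non-empty multiset, and
\[
C:=\sum_jQ_jX_j'\ \leadsto\ \sum_jQ_jY_j'=C+W .
\]

\medskip\noindent\emph{Step 4: Amplification.}
Repeating Step~3 gives $C\leadsto W^{[k]}$ for every $k$. By (i), we can fix $\epsilon$ with $A\leadsto\epsilon C$, $W\leadsto\epsilon E$ and $E\leadsto\epsilon B$. Using Step~1 repeatedly, we get
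\[
A\leadsto\epsilon C\leadsto\epsilon W^{[\ell^j]}\leadsto\epsilon^2E^{[\ell^j]}\leadsto4^j\epsilon^2E\leadsto4^j\epsilon^3B
\]
for every $j$. Choose $j$ with $4^j\epsilon^3\geq1$.
\end{proof}

\subsection{From Trades to Games}

We call a vertex set $U$ of a directed graph a \emph{kernel} if, for every vertex $v$, we have $v\in U$ exactly when there is no arc from $U$ to $v$. This is the usual notion with all arcs reversed. Deciding whether a kernel exists is NP-complete even if all in-degrees and out-degrees are at most two~\cite{FR81}.

\begin{proof}[Proof of Theorems~\ref{lower} and~\ref{hard}]
Let $D$ be a directed graph with in-degrees and out-degrees at most two, possibly with loops. We construct an $\F$-game that has a PNE if $D$ has a kernel, and no $\beta$-PNE otherwise.

Fix $f_0\in\F$ and a rational $H>\beta f_0(\one)$. By Lemma~\ref{amplify},
\[
\{(\tau(1),1)\}\leadsto\{(\tau(1),H^3),(\tau(2),H^3)\}^{[2]}.
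\]
Take a corresponding sequence of operations and skip all deletions and lowerings. Each trade now consumes tokens of at least the same values as before, so it is still a trade. We obtain a sequence of trades $x^i\to y^i$, $i=1,\dots,m$, with $f_i(x^i)>\beta f_i(y^i)$ and $f_i\in\F$. It starts from the single token $(\tau(1),1)$. At its end there are four distinguished tokens of value at least $H^3$, with types $\tau(1),\tau(1),\tau(2),\tau(2)$. We call them \emph{outlets}.

\medskip\noindent\emph{Resources.}
Each vertex $v$ of $D$ gets one resource for every token occurring in this sequence, with the type and value of that token. We call these resources \emph{wires}. The wire $g_v$ of the initial token has \emph{level} $0$, and the wires of the tokens produced by trade $i$ have level $i$. We add a wire $h_v$ of type $\tau(2)$, value $H^2$ and level $m+1$. We also add a resource $r_v$ of type $\tau(1)$ and constant cost $H$.

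Fix a rational $G>\beta\max_{0\leq i\leq m}f_i(\one)$ and a rational $\epsilon>0$ such that $\epsilon G^{m+1}$ is smaller than the value of every wire. A wire of level $i$ costs $\epsilon G^i$ if it has one user. With more users, its cost is its value. These cost functions are non-decreasing.

\medskip\noindent\emph{Players.}
Each vertex $v$ gets the following players, each with the two strategies \ON{} and \OFF.
\begin{itemize}
\item \emph{Relay} $i$, for $1\leq i\leq m$, uses $f_i$. Her \OFF{} strategy consists of the wires consumed by trade $i$, and her \ON{} strategy of those produced by it.
\item The \emph{collector} uses $f_0$, and her \ON{} strategy is $\{h_v\}$. Her \OFF{} strategy contains one outlet of $u$ for every arc $(u,v)$. The first has type $\tau(1)$ and the second, if any, has type $\tau(2)$. Different arcs use different outlets. If no arc enters $v$, we omit the collector and regard her as \OFF.
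\item The \emph{switch} uses $f_0$. Her \ON{} strategy is $\{g_v,h_v\}$, and her \OFF{} strategy is $\{r_v\}$.
\end{itemize}
All strategies fit into the slots, and every resource is available to at most two players. The wires in the \OFF{} strategy of a relay or collector are her \emph{inputs}. Each input lies in the \ON{} strategy of exactly one other player, and we call it \emph{live} if that player is \ON.

\medskip\noindent\emph{Incentives.}
Given the strategies of the others, a player is \emph{forced} to a strategy if her other strategy costs more than $\beta$ times as much. Monotonicity and~\eqref{sandwich} give the following.
\begin{enumerate}
\item If all inputs of relay $i$ are live, \OFF{} costs $f_i(x^i)$ and \ON{} costs at most $f_i(y^i)$. She is forced to \ON.
\item If no input of relay $i$ is live, \OFF{} costs at most $f_i(\one)\epsilon G^{i-1}$ and \ON{} costs at least $\epsilon G^i$. She is forced to \OFF. The same holds for a collector, whose inputs have level at most $m$.
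\item If some input of a collector is live, \OFF{} costs at least $H^3$ and \ON{} costs at most $f_0(\one)H^2$. She is forced to \ON.
\item If the collector of $v$ is \ON, the switch of $v$ pays at least $H^2$ for \ON{} and at most $f_0(\one)H$ for \OFF. She is forced to \OFF.
\item If the collector of $v$ is \OFF, the switch of $v$ pays at most $f_0(\one)$ for \ON{} and at least $H$ for \OFF. She is forced to \ON.
\end{enumerate}

Consider a $\beta$-PNE, and let $U$ be the set of vertices whose switch is \ON. By items 1 and 2 and induction on $i$, every relay of $v$ is \ON{} exactly if $v\in U$. By items 2 and 3, the collector of $v$ is \ON{} exactly if there is an arc from $U$ to $v$. By items 4 and 5, $U$ is a kernel. Conversely, given a kernel $U$, set all players as just described. Then everybody plays the strategy she is forced to, so the state is a PNE.

A single vertex with a loop has no kernel, which proves Theorem~\ref{lower}. The trades and the constants $H,G,\epsilon$ depend only on $\F$ and $\beta$. So the game can be computed from $D$ in polynomial time, which proves Theorem~\ref{hard}.
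\end{proof}

\section{Approximation Factors for Norms}

We call a convex aggregation function $f$ a \emph{norm}, since $x\mapsto f(|x_1|,\dots,|x_d|)$ is then a norm on $\mathbb R^d$. By Corollary~\ref{equiv}, finding the best factor for a class of norms is a geometric problem. We start with two cases in which $p=2$ is optimal in the worst case.

\begin{proposition}\label{john}
The set of all symmetric norms has $\delta=\sqrt d$. For any assignment of types, a single norm $f$ has $\delta(f)\leq\sqrt d$. If $d$ is a square and $|T|=d$, some norm attains this bound.
\end{proposition}

\begin{proof}
By John's theorem~\cite{JO48}, the unit ball $\mathcal B$ of a norm on $\mathbb R^d$ contains a unique ellipsoid $\mathcal E$ of maximal volume, and $\mathcal B\subseteq\sqrt d\,\mathcal E$. By uniqueness, $\mathcal E$ is invariant under sign changes and under permutations of slots of the same type. So it is the unit ball of some $\|\cdot\|_{2,w}$, and $\delta_{2,w}(f)\leq\sqrt d$. In the symmetric case $w$ is only a scale factor. This proves both upper bounds. The set $\{L_1,L_\infty\}$ has $\delta=\sqrt d$.

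For $d=k^2$, arrange the slots in a square and let $f(x)=\sum_i\max_jx_{ij}$. This is the duration of $k$ consecutive batches of $k$ parallel tasks. The indicator vector of a row has value $1$, and that of a column has value $k$. For finite $p$, the sum of $\|\cdot\|^p_{p,w}$ over all rows equals its sum over all columns. So some column has no larger CES value than some row. This also holds for $p=\infty$, by taking a row that contains the largest weight. Hence $\delta_{p,w}(f)\geq k$ for all $p,w$.
\end{proof}

If the players share one symmetric norm, adapting the exponent to that norm gives a much better guarantee.

\begin{theorem}\label{quarter}
For every symmetric norm $f$ there is a $p\in[1,\infty]$ with
\[
\delta_p(f)\leq d^{\frac1p(1-\frac1p)}\leq d^{1/4}.
\]
Hence every game in which all players use $f$ possesses a $d^{1/4}$-PNE.
\end{theorem}

\begin{proof}
We write $s=1/p\in[0,1]$. Let $\mathcal K$ be the set of non-zero vectors with $x_1\geq\dots\geq x_d\geq0$, and let $\one_k=e_1+\dots+e_k$. With $x_{d+1}=0$, every $x\in\mathcal K$ can be written as
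\[
x=\sum_{k=1}^da_k\,k^{-s}\one_k,\qquad a_k=k^s(x_k-x_{k+1})\geq0 .
\]
Since $\|k^{-s}\one_k\|_{1/s}=1$, we have $\sum_ka_k\geq\|x\|_{1/s}$. Define
\[
\mu_s(x)=\frac{\sum_ka_k\log_dk}{\sum_ka_k}\in[0,1].
\]
We claim that for $x,y\in\mathcal K$, with $\mu=\mu_s(x)$ and $\nu=\mu_{1-s}(y)$,
\begin{equation}\label{reverse}
\langle x,y\rangle\geq\|x\|_{1/s}\,\|y\|_{1/(1-s)}\;d^{\,(\mu-(1-s))(\nu-s)-s(1-s)} .
\end{equation}
To see this, write $y=\sum_lb_l\,l^{-(1-s)}\one_l$ in the same way. For $\kappa=\log_dk$ and $\lambda=\log_dl$, which both lie in $[0,1]$, we have
\[
\big\langle k^{-s}\one_k,\,l^{-(1-s)}\one_l\big\rangle
=d^{\min\{\kappa,\lambda\}-s\kappa-(1-s)\lambda}\geq d^{\kappa\lambda-s\kappa-(1-s)\lambda}.
\]
Jensen's inequality, with weights proportional to $a_kb_l$, gives
\[
\langle x,y\rangle\geq\Big(\sum_ka_k\Big)\Big(\sum_lb_l\Big)\,d^{\mu\nu-s\mu-(1-s)\nu}.
\]
This exponent equals the one in~\eqref{reverse}, which proves the claim.

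Next we choose $s$. Let $Z(s)$ be the set of maximizers of $\|x\|_{1/s}$ on the compact set $\{x\in\mathcal K\mid f(x)=1\}$, and let
\begin{align*}
I_+&=\{s\in[0,1]\mid\mu_s(x)\geq1-s\text{ for some }x\in Z(s)\},\\
I_-&=\{s\in[0,1]\mid\mu_s(x)\leq1-s\text{ for some }x\in Z(s)\}.
\end{align*}
Both sets are closed, because $\|x\|_{1/s}$ and $\mu_s(x)$ are jointly continuous in $(s,x)$. They cover $[0,1]$, and we have $1\in I_+$ and $0\in I_-$. So there is an $s\in I_+\cap I_-$. Let $\Lambda$ be the value of $\|\cdot\|_{1/s}$ on $Z(s)$. By symmetry, $f(z)\geq\|z\|_{1/s}/\Lambda$ for all $z$.

For the upper bound on $f$, let $z\in\mathcal K$. There is a supporting functional $y$ with $\langle z,y\rangle\geq f(z)$ and $\langle x,y\rangle\leq f(|x_1|,\dots,|x_d|)$ for all $x\in\mathbb R^d$. Both properties persist if we replace the entries of $y$ by their absolute values in non-increasing order. So we may assume $y\in\mathcal K$. Since $s\in I_+\cap I_-$, we can choose $x\in Z(s)$ with $(\mu-(1-s))(\nu-s)\geq0$. Then~\eqref{reverse} gives
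\[
1=f(x)\geq\langle x,y\rangle\geq\Lambda\,\|y\|_{1/(1-s)}\,d^{-s(1-s)}.
\]
By H\"older's inequality,
\[
f(z)\leq\|z\|_{1/s}\,\|y\|_{1/(1-s)}\leq d^{s(1-s)}\,\|z\|_{1/s}/\Lambda .
\]
Thus $\delta_{1/s}(f)\leq d^{s(1-s)}$. The last statement follows from Proposition~\ref{upper}.
\end{proof}

This bound is attained by players who care only about their most expensive resources.

\begin{theorem}\label{topk}
Let $|T|=1$ and $1\leq k\leq d$, and let $f$ be the sum of the $k$ largest entries. Every $\{f\}$-game possesses a $\beta$-PNE if and only if $\beta\geq k^{1-\log_dk}$. For $d=k^2$ this threshold is $d^{1/4}$.
\end{theorem}

\begin{proof}
Let $s_0=\log_dk$. For $s\geq0$, the ratio $f/\|\cdot\|_{1/s}$ takes the values $1$, $k^{1-s}$ and $k/d^s$ at $\one_1$, $\one_k$ and $\one_d$. Hence
\[
\delta_{1/s}(f)\geq\max\{k^{1-s},(d/k)^s\}\geq k^{1-s_0},
\]
since the first term is non-increasing in $s$, the second is non-decreasing, and they agree at $s_0$.

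Conversely, $f(x)\leq k^{1-s_0}\|x\|_{1/s_0}$ by H\"older's inequality. Moreover, $\|\one_j\|_{1/s_0}=j^{s_0}\leq\min\{j,k\}=f(\one_j)$ for all $j\leq d$. As $f$ is linear on the cone spanned by the $\one_j$, the triangle inequality and symmetry give $\|x\|_{1/s_0}\leq f(x)$ for all $x$. So $\delta(f)=k^{1-s_0}$, and Proposition~\ref{upper} and Theorem~\ref{lower} apply.
\end{proof}

For general $d$, the choice $k=\lfloor\sqrt d\rfloor$ gives $(1-o(1))\,d^{1/4}$. For fixed $k$, the threshold tends to $k$ as $d$ grows.

For $L_p$ norms, only the two extreme exponents matter. The same kind of statement holds for all symmetric norms; the proof is in the appendix.

\begin{corollary}\label{pairs}
Let $\F$ be a set of symmetric norms. Every $\F$-game possesses a $\beta$-PNE if and only if, for all $f,g\in\F$, every $\{f,g\}$-game does.
\end{corollary}

\section{Conclusion}

CES functions were proposed in~\cite{FLS17} as one convenient way to model complementarities. For the aggregation functions considered here, they also determine the worst-case stability of every other choice: no argument can guarantee a better factor than the potential of the nearest CES function.

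Our counterexamples may need many players and steep cost functions, and we have not bounded their size in terms of $\delta(\F)-\beta$. It would be interesting to know the threshold for a fixed number of players. We also leave open what replaces the CES functions when aggregation is not homogeneous.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{attained}}
\begin{proof}
For $p\leq q$ we have $\|x\|_q\leq\|x\|_p\leq d^{1/p-1/q}\|x\|_q$. Hence, for arbitrary parameters, $\delta_{p,w}(\F)$ and $\delta_{q,w'}(\F)$ differ by a factor of at most
\[
d^{|1/p-1/q|}\cdot\max_\sigma\frac{w_\sigma}{w'_\sigma}\cdot\max_\sigma\frac{w'_\sigma}{w_\sigma}.
\]
So $\delta_{p,w}(\F)$ is finite and continuous as a function of $(1/p,w)\in[0,\infty)\times\mathbb R^T_{>0}$. We may assume $\min_\sigma w_\sigma=1$. Fix $f\in\F$ and compare $\one$ with a unit vector of weight $1$. This gives
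\[
\delta_{p,w}(\F)\geq\frac{\|\one\|_{p,w}}{f(\one)}\geq\frac{\max\{d^{1/p},\max_\sigma w_\sigma\}}{f(\one)} .
\]
The infimum can therefore be restricted to a compact set of parameters $(1/p,w)$.
\end{proof}

\subsection{Proof of Proposition~\ref{network}}
\begin{proof}
Take the game of Section~\ref{construction} for a single vertex $v$ with a loop, and regard the collector as relay $m+1$. Assign to each wire an interval $[i,j]$. Here $i$ is its level, and $j$ is the relay who has it as an input, or $j=m+2$ if there is none. Then $i<j$. The \ON{} strategy of relay $k$ consists of the wires with left endpoint $k$, and her \OFF{} strategy of those with right endpoint $k$.

Order the wires by non-decreasing length of their intervals, such that wires with equal intervals are consecutive and $g_v$ precedes $h_v$. Represent the resources by vertex-disjoint edges, and give each player a new source and a new sink. For each strategy, join the player's source, the resources of the strategy in the chosen order, and her sink by connecting edges of cost zero. We identify parallel connecting edges. The network is acyclic. It remains to show that no player has an additional path.

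The wire $g_v$ is the whole \OFF{} strategy of relay $1$, and $h_v$ is the whole \ON{} strategy of relay $m+1\geq2$. So these two wires are joined to no other wires. Hence the switch has only her two intended paths, and no other player can use the edge from $g_v$ to $h_v$.

Every other connecting edge between two wires leads to an interval that contains the previous one. On a source-sink path of relay $k$, the first and the last interval both have $k$ as an endpoint. So $k$ is the left endpoint of all intervals on the path, or the right endpoint of all of them. The path therefore stays within one of her strategies and runs from its first wire to its last. It cannot skip a wire. Indeed, a connecting edge created for another relay joins two wires of this strategy only if they have the same interval, and then they are consecutive in this strategy as well.
\end{proof}

\subsection{Proof of Corollary~\ref{pairs}}
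\begin{proof}
Only the ``if'' part needs a proof. On the standard simplex, a symmetric norm $f$ is largest at the vertices and smallest at the barycenter. So $\delta_1(f)=d/f(\one)$. For $p<1$ we have $\delta_p(f)\geq d^{1/p}/f(\one)\geq\delta_1(f)$. Hence only exponents $p\geq1$ need to be considered.

Let $\mathcal B_f=\{x\geq0\mid f(x)\leq1\}$ and $\mathcal B_f^*=\{y\geq0\mid\langle x,y\rangle\leq1\text{ for all }x\in\mathcal B_f\}$. By duality, for $s\in[0,1]$,
\[
\delta_{1/s}(f)=\max_{x\in\mathcal B_f}\|x\|_{1/s}\cdot\max_{y\in\mathcal B_f^*}\|y\|_{1/(1-s)} .
\]
By H\"older's inequality, $s\mapsto\log\|x\|_{1/s}$ is convex for every $x\neq0$. Thus $\log\delta_{1/s}(f)$ is convex and continuous in $s$, and $J_f=\{s\in[0,1]\mid\delta_{1/s}(f)\leq\beta\}$ is a closed interval. By the assumption and Corollary~\ref{equiv}, any two of these intervals intersect. So all of them have a common point, which gives $\delta(\F)\leq\beta$. Proposition~\ref{upper} completes the proof.
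\end{proof}

\end{document}
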